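\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{example}{Example}
\newtheorem{remarks}{Remark}

\newcommand{\RM}{\mathbb{R}}
\newcommand{\PM}{\mathbb{P}}
\newcommand{\MM}{{\bf M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}

\title{Counting the islands of real spectrum in eigenvalue problems\\ with rank two perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a real $N\times N$ matrix perturbed by two rank one terms of variable strength. We ask how many connected components, or islands, can be formed by the parameter values at which the whole spectrum is real. When the characteristic polynomial is affine in the two parameters, so that the curves of constant eigenvalue are lines, we show that the largest possible number is $N^2/2+O(N^{5/3})$. Every matrix with real simple spectrum has a perturbation of this kind with at least $\binom N2$ islands. The upper bound combines the convexity of the envelope of the lines with polynomial partitioning and a monodromy argument. For general rank two perturbations we determine the maximum only up to a factor of about two: it lies between $N^2-N$ and $2N^2+10N$.
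\end{abstract}

\noindent
\textbf{Keywords:} Low rank perturbations, envelopes, hyperbolic polynomials, polynomial partitioning

\section*{Introduction}

This paper concerns the spectrum of real $N\times N$ matrices of the form
\begin{equation}
\widetilde\MM=\MM+\rho_1\vec f_1\vec g_1^{\,t}+\rho_2\vec f_2\vec g_2^{\,t},
\label{eqn:matrix}
\end{equation}
where $\rho=(\rho_1,\rho_2)$ varies over the real plane and everything else is fixed. The characteristic polynomial is
\begin{equation}
p(\lambda;\rho)=\det(\lambda{\bf I}-\widetilde\MM)=D(\lambda)+\rho_1P_1(\lambda)+\rho_2P_2(\lambda)+\rho_1\rho_2Q(\lambda).
\label{eqn:family}
\end{equation}
Anastasio, Barreiro and Bronski \cite{ABB} read the equation $p=0$ as a family of curves in the parameter plane, indexed by $\lambda$. They parametrize its envelope explicitly, and use it to divide the plane into regions with a fixed number of real eigenvalues. Their formulas are simplest when $Q\equiv0$ and the curves are lines. We call this the \emph{affine} case. It includes:
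\begin{itemize}
\item every problem in which $\vec g_1,\vec g_2$ are parallel, or $\vec f_1,\vec f_2$ are parallel;
\item the Anastasio--Gad network \cite{AG} with which pendular nystagmus is modeled in \cite{ABB} (Remark \ref{rem:integrator});
\item every plane in the space of monic polynomials, which is the setting of the two-parameter $D$-decomposition in control theory \cite{GP}.
\end{itemize}

The diagrams drawn in \cite{ABB} are labeled one region at a time. We ask how large such a diagram can become. The most basic regions are those where every eigenvalue is real, so that no mode oscillates. We call the connected components of this set \emph{islands}. Let $I(N)$ be the largest number of islands for a problem of the form \eqref{eqn:matrix}, and let $I_0(N)$ be the largest number in the affine case. For $N\ge3$ we prove that
\begin{equation}
\binom N2\le I_0(N)\le\frac{N^2}{2}+O(N^{5/3}),
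\qquad\qquad
N^2-N\le I(N)\le2N^2+10N.
\label{eqn:main}
\end{equation}
The upper bounds need no genericity assumption. The lower bounds hold for every prescribed $\MM$ with real simple spectrum.

Our main result is the upper bound for $I_0(N)$, which shows that the example behind the lower bound is asymptotically optimal. Classical arguments do not reach it. The envelope has up to about $2N^2$ self-crossings, and a bounded island, having concave sides, has at least three corners. This gives $\frac23N^2+O(N)$. To reach $\frac12N^2$ one must find four singular points of the discriminant per island, although individual islands may well be triangles. We find them by counting on the regions with at least two pairs of non-real eigenvalues. Some of the points we count are invisible in the phase diagram, since they mark a double non-real eigenvalue.

We know of no earlier study of the largest number of islands. In the affine case the set of real spectrum is a \emph{hyperbolic slice} in the sense of Riener and Schabert \cite{RS}, who bound the number of local extreme points of a generic planar slice by $4(N-1)(N-2)$. It is also a set of totally real line sections of a rational curve; deciding whether such sections exist is the subject of \cite{LMP}. Our proof borrows a cutting technique from combinatorial geometry \cite{AS,SZ}, and we say below exactly what is taken from there.

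In \S\ref{sec:basic} we reduce to generic families and describe their envelopes. The examples are built in \S\ref{sec:example}, where we also obtain the bounds for $I(N)$. The sharp bound for the affine case is proved in \S\ref{sec:upper}.

\section{Basic Calculations}\label{sec:basic}

Throughout $N\ge3$, a prime denotes $\partial/\partial\lambda$, and we write $(x,y)$ for $(\rho_1,\rho_2)$. All implied constants are absolute. A \emph{family} is any real polynomial of the form on the right of \eqref{eqn:family} with $D$ monic of degree $N$, $\deg P_i\le N-1$ and $\deg Q\le N-2$. The characteristic polynomial of \eqref{eqn:matrix} is a family \cite[Lemma 1]{ABB}. A family is \emph{affine} if $Q\equiv0$.

\begin{df}
Let $\nu(\rho)$ be the number of roots of $p(\cdot\,;\rho)$ in the open upper half-plane, counted with multiplicity. Let $\RR$ be the closed set where $\nu=0$, and let $\HH\subset\RR$ be the open set where all roots are real and simple. The \emph{islands} are the components of $\RR$. As in \cite{ABB}, the \emph{bifurcation curve} $\VV$ is the set where $p$ has a multiple real root.
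\end{df}

These sets are semialgebraic, so they have finitely many components. The function $\nu$ is locally constant off $\VV$, and each set $\{\nu\ge j\}$ is open. Let $F(x,y)$ be the discriminant of $p$ with respect to $\lambda$. It has degree at most $2N-2$ in each variable. If the family is affine it has total degree at most $2N-2$.

A small perturbation of a degenerate family can merge or destroy components. To control this we use an operator due to Nuij \cite{Nuij},
\[
S_\epsilon=\Big(1+\epsilon\frac{d}{d\lambda}\Big)^{N-1}.
\]
It is invertible on polynomials of degree at most $N$, preserves degrees and leading coefficients, and tends to the identity as $\epsilon\to0$. Hence $S_\epsilon^{\pm1}$ carry families to families and affine families to affine families.

\begin{lem}[Nuij]\label{lem:nuij}
If $\epsilon>0$ and $q$ has degree $N$ and only real roots, then the roots of $S_\epsilon q$ are real and simple.
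\end{lem}
\begin{proof}
Let $q$ have distinct roots $a_1,\dots,a_k$ with multiplicities $m_i$. Then $q+\epsilon q'$ vanishes to order $m_i-1$ at $a_i$. Its other roots are the $k$ solutions of $1+\epsilon\sum m_i/(\lambda-a_i)=0$, which are real and simple. So each application of $1+\epsilon\,d/d\lambda$ keeps the roots real, and lowers the largest multiplicity until it is one.
\end{proof}

\begin{lem}\label{lem:reduce}
Suppose that for some family $p$ one of the sets $\RR$, $\HH$ has $k$ components. Then there is a nonempty open set of families for which $\HH$ has at least $k-8N$ bounded components. If $p$ is affine, this open set contains affine families.
\end{lem}
\begin{proof}
Choose one point in each component, and a closed disc $B$ containing these points $\rho^1,\dots,\rho^k$. We find an open set $O$, in which the $\rho^i$ lie in different components, and a family $\hat p$ with
\begin{equation}
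\rho^1,\dots,\rho^k\in\HH(\hat p),\qquad \RR(\hat p)\cap B\subset O.
\label{eqn:robust}
\end{equation}
Both conditions are open in $\hat p$, the second because $B\setminus O$ is compact.

If we are counting components of $\HH(p)$, take $O=\HH(p)$ and $\hat p=S_\epsilon^{-1}p$. The second condition follows from Lemma \ref{lem:nuij}, and the first holds for small $\epsilon$. If we are counting components of $\RR(p)$, take for $O$ a small neighborhood of the compact set $\RR(p)\cap B$, and take $\hat p=S_\epsilon p$. Now the first condition follows from Lemma \ref{lem:nuij}, and the second holds for small $\epsilon$.

For any family satisfying \eqref{eqn:robust} the set $\HH\cap B$ has at least $k$ components. On the circle $\partial B$ the discriminant either vanishes identically or has fewer than $8N$ zeros. So at most $8N$ of these components meet $\partial B$, and the others are bounded components of $\HH$.
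\end{proof}

It therefore suffices to count bounded components of $\HH$ for a dense set of families.

\begin{lem}\label{lem:generic}
For almost every family, and for almost every affine family, each real zero of $F$ is of one of the following types, all roots not mentioned being simple.
\begin{itemize}
\item[(a)] One real double root. Here $\VV$ is a smooth arc. If $\nu=j$ on the arc, then $\nu=j$ on one side and $\nu=j+1$ on the other, which we call its \emph{complex side}.
\item[(b)] Two real double roots (a \emph{node}). Here $\VV$ consists of two transverse arcs, and $\nu$ increases by one on passing to the complex side of either.
\item[(c)] A real triple root (a \emph{cusp}). Here $\VV$ has an ordinary cusp, with $\nu=j$ on the closed thin side and $\nu=j+1$ on the other side.
\item[(d)] A conjugate pair of non-real double roots (an \emph{isolated point}). This is an isolated real zero of $F$, and it is not on $\VV$.
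\end{itemize}
There are finitely many points of types (b)--(d). There are at most $6N$ cusps, and at most $6N$ points at which an arc as in (a) or (b) has a vertical tangent.
\end{lem}
\begin{proof}
The real monic polynomials with prescribed multiplicities of real and non-real roots form a manifold, whose codimension is $N$ minus the number of distinct roots. Changing $D$ translates the map $\rho\mapsto p(\cdot\,;\rho)$. By the transversality theorem \cite{GuP}, for almost every $D$ this map is transverse to all of these manifolds. It then misses those of codimension at least three. It meets those of codimension two in a discrete semialgebraic set, which is finite. This gives the four types.

Locally $p$ splits into factors depending analytically on $\rho$, one for each distinct root. A real double root gives a factor $(\lambda-\alpha)^2+c$, and a triple root gives $(\lambda-\alpha)^3+c_1(\lambda-\alpha)+c_0$. Transversality says that the functions $c,c_0,c_1$ which occur have independent differentials. The local pictures follow.

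At a double root $\alpha$ the complex side is $c>0$, and
\begin{equation}
\nabla_\rho\,p(\alpha;\rho)=\tfrac12\,p''(\alpha;\rho)\,\nabla c.
\label{eqn:normal}
\end{equation}
So cusps give solutions of $p=p'=p''=0$, and vertical tangents give solutions of $p=p'=\partial_yp=0$. For fixed complex $(\lambda,x,y)$, each system imposes three independent affine conditions on the coefficients of $D$ and $P_2$. Hence each system has finitely many solutions when the coefficients avoid a proper algebraic set. The equations have degrees at most $(N,1,1)$ in $(\lambda,x,y)$, so B\'ezout's theorem on $(\PM^1)^3$ bounds the number of solutions by $6N$.
\end{proof}

We call a family with these properties \emph{generic}. In every local picture, each of the open sets $\HH$ and $\{\nu\ge2\}$ is connected or empty. So \emph{distinct components of either set have disjoint closures.}

\begin{df}
The cusps and the points of vertical tangency are the \emph{special points}. Nodes and special points are \emph{vertices}, and the components of the rest of $\VV$ are \emph{edges}. An arc of $\VV$ without vertical tangents is a \emph{floor} if its complex side is above it, and a \emph{ceiling} otherwise. The \emph{depth} of a node $v$ is $\nu(v)$. A node which is not special is \emph{turning} if one of its arcs is a floor and the other is a ceiling.
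\end{df}

A node of depth $j$ which is not special has a top, a bottom, a left and a right sector. A vertical line passing close to the node meets three of them. If the node is not turning, the values of $\nu$ on such a line are the same on both sides of the node, and the value $j$ is taken in the top or the bottom sector. If the node is turning, the values from bottom to top are
\begin{equation}
(j+1,\;j,\;j+1)\ \text{ on one side},\qquad (j+1,\;j+2,\;j+1)\ \text{ on the other}.
\label{eqn:pattern}
\end{equation}
On an edge, $\nu$ takes the smaller of the two adjacent values.

\begin{lem}\label{lem:count}
Let a generic family have $t$ nodes, $b$ isolated points and $n_0$ turning nodes of depth zero, and let $\HH$ have $k$ bounded components. Then
\[
2k\le n_0+12N\qquad\text{and}\qquad t+b\le(2N-2)^2.
\]
If the family is affine, then $t+b\le\binom{2N-2}{2}<2N^2$.
\end{lem}
\begin{proof}
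Choose a leftmost and a rightmost point in the closure of each bounded component of $\HH$. These are $2k$ distinct points of $\VV$ at which $\nu=0$. A side of a non-vertical arc extends both to the left and to the right, and so does a top or bottom sector. So each chosen point is special or is a turning node of depth zero. This is the first inequality.

At a node or an isolated point the real zero set of $F$ is not a smooth arc. These are therefore singular points of the reduced complex curve defined by $F$. By the genus formula, a reduced curve with arithmetic genus $p_a$ and $r$ components has at most $p_a+r-1$ singular points. For a curve of bidegree $(m_1,m_2)$ this is at most $(m_1-1)(m_2-1)+m_1+m_2-1=m_1m_2$. For a plane curve of degree $m$ it is at most $\binom{m-1}2+m-1=\binom m2$.
\end{proof}

\section{Example: a phase diagram with quadratically many islands}\label{sec:example}

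We start with the smallest case.

\begin{example}
Let $p=\lambda^3+x(\lambda^2+1)+y\lambda$. For $x>0$ the roots solve
\[
y=-\lambda^2-x(\lambda+1/\lambda).
\]
On $\lambda>0$ the right side is concave and negative, so there are two positive roots exactly when $y$ is at most its maximum. On $\lambda<0$ it is monotone unless $x>3\sqrt3$, and beyond that value there is an interval of positive $y$ with three negative roots. For $x=0$ the roots are real when $y\le0$, and the picture is symmetric in $x$. So there are $3=\binom32$ islands. One contains the negative $y$-axis, and the other two are wedges issuing from the cusps $(\pm3\sqrt3,9)$.
\end{example}

In general we freeze $N-2$ eigenvalues and let the other two move freely along the real axis. Applying $S_\epsilon^{-1}$ then turns every collision into a gap in which the spectrum is not real. Each possible order of the eigenvalues gets its own island.

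\begin{thm}\label{thm:lower}
Let $\MM$ be a real $N\times N$ matrix with real simple eigenvalues.
\begin{enumerate}
\item Let $\vec g_1=\vec g_2=\vec g$ be any real vector that is not orthogonal to an eigenvector of $\MM$. Then there are real $\vec f_1,\vec f_2$ for which \eqref{eqn:matrix} has at least $\binom N2$ islands.
\item There are real $\vec f_1,\vec f_2,\vec g_1,\vec g_2$ for which \eqref{eqn:matrix} has at least $N(N-1)$ islands.
\end{enumerate}
Each of these islands contains a point of $\HH$. If the eigenvalues of $\MM$ are negative, each contains a point of $\HH$ at which all eigenvalues are negative.
\end{thm}
\begin{proof}
Let $D=\prod(\lambda-\mu_i)$ be the characteristic polynomial of $\MM$. Write $S_\epsilon D=\prod(\lambda-a_i)$, where the $a_i=a_i(\epsilon)$ are real and tend to $\mu_i$ as $\epsilon\to0$. Put $A=\prod_{i\ge3}(\lambda-a_i)$. In the two cases take respectively
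\[
q=(\lambda-a_1)(\lambda-a_2)+x\lambda+y,\qquad\qquad q=(\lambda-a_1-x)(\lambda-a_2-y),
\]
and define
\[
p=S_\epsilon^{-1}(Aq).
\]
This is a family with $p(\cdot\,;0)=D$, and it is affine in the first case.

If $\rho\in\RR(p)$, then $Aq=S_\epsilon p$ has real simple roots by Lemma \ref{lem:nuij}. List them in increasing order, and record the positions of the two roots of $q$. In the first case record an unordered pair. In the second case record an ordered pair, with the position of $a_1+x$ first. The record is locally constant on $\RR(p)$, so it is constant on each island.

At $\epsilon=0$ the roots of $q$ can be placed anywhere on the real axis. So for each of the $\binom N2$, or $N(N-1)$, possible records we can choose a parameter value at which $Aq$ has real simple roots and that record. If all $\mu_i<0$, we can make these roots negative. For small $\epsilon>0$ these finitely many parameter values lie in $\HH(p)$ and keep their records, and negative roots stay negative. They therefore lie in different islands.

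It remains to realize $p$ by a matrix. After a change of basis $\MM={\rm diag}(\mu_i)$. The matrix determinant lemma gives
\[
\det(\lambda{\bf I}-\widetilde\MM)=D\,\big(1-xG_{11}-yG_{22}+xy\det G\big),
\qquad
G_{jk}(\lambda)=\sum_i\frac{(\vec g_j)_i(\vec f_k)_i}{\lambda-\mu_i}.
\]
In the first case the entries of $\vec g$ are nonzero in the new basis, and $\det G=0$. We set $(\vec f_k)_i=-P_k(\mu_i)/\big((\vec g)_iD'(\mu_i)\big)$, which makes $G_{kk}=-P_k/D$.

In the second case $P_1$ and $P_2$ have leading term $-\lambda^{N-1}$, and $Q$ has leading term $\lambda^{N-2}$. So $P_1P_2-DQ$ has degree at most $2N-3$. Real irreducible polynomials have degree at most two, so we can write $P_1P_2-DQ=UV$ with $U,V$ real and of degree at most $N-1$. The matrix
\[
G=\frac1D\begin{pmatrix}-P_1&U\\V&-P_2\end{pmatrix}
\]
vanishes at infinity and has determinant $Q/D$. Its residue at $\mu_i$ is a real singular $2\times2$ matrix, because $P_1P_2-UV=DQ$ vanishes there. Writing this residue as a column times a row defines the $i$th entries of $\vec g_1,\vec g_2$ and of $\vec f_1,\vec f_2$.
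\end{proof}

\begin{remarks}
If $r$ eigenvalues are left free in place of two, the proof of part 1 gives $\binom Nr$ islands for $r$ rank one terms with a common $\vec g$. Perturbing a degenerate curve is a standard source of real curves with many real features. The closest construction we know is that of Kharlamov and Sottile \cite{KS}, who use it for rational curves with all flexes real.
\end{remarks}

By Lemma \ref{lem:count}, for a generic family $\HH$ has at most $\frac12\big((2N-2)^2+12N\big)=2N^2+2N+2$ bounded components. The discriminant has total degree at most $4N-4$, so the proof of Lemma \ref{lem:reduce} in fact loses at most $8N-8$ components. Together with Theorem \ref{thm:lower} this gives the following.

\begin{thm}\label{thm:general}
For every family, each of $\RR$ and $\HH$ has at most $2N^2+10N$ components. Hence $N^2-N\le I(N)\le2N^2+10N$.
\end{thm}

\section{The sharp bound for an envelope of lines}\label{sec:upper}

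From now on the family is affine. We write $f\wedge g=fg'-f'g$ as in \cite{ABB}, and put $W=P_1\wedge P_2$. We need a little more general position; the proof is in the Appendix.

\begin{lem}\label{lem:position}
Every nonempty open set of affine families contains a generic family such that
\begin{itemize}
\item[(i)] $W\not\equiv0$, and no root of $W$ is a multiple root of any $p(\cdot\,;\rho)$;
\item[(ii)] no node is special, distinct vertices have distinct $x$-coordinates, and $\VV$ is bounded over each bounded interval of $x$.
\end{itemize}
\end{lem}

Fix such a family. Solving $p=p'=0$ shows that $\VV$ is the image of the map
\[
\rho(\lambda)=(x(\lambda),y(\lambda))=\Big(\frac{P_2\wedge D}{W},\ \frac{D\wedge P_1}{W}\Big),\qquad \lambda\in\RM,\quad W(\lambda)\ne0.
\]
Let $\Lambda_*$ consist of the real roots of $W$ and of $P_2$, together with the triple roots at the cusps. It has $O(N)$ elements, and every special point is $\rho(\lambda)$ for some $\lambda\in\Lambda_*$. Differentiating $p=p'=0$ along the curve gives $x'P_1+y'P_2=0$ and $x'P_1'+y'P_2'=-p''$. So off $\Lambda_*$ we have
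\begin{equation}
x'=\frac{P_2\,p''}{W},\qquad z(\lambda):=\frac{dy}{dx}=-\frac{P_1}{P_2},\qquad \frac{d^2y}{dx^2}=\frac{W^2}{P_2^3\,p''}.
\label{eqn:convex}
\end{equation}
Each interval of $\RM\setminus\Lambda_*$ therefore parametrizes a graph over an interval of the $x$-axis. By \eqref{eqn:normal} this graph is a floor exactly when $P_2p''>0$. Thus \emph{floors are strictly convex and ceilings are strictly concave, so a floor and a ceiling meet at most twice.}

\subsection*{Cutting the envelope}

Our counting argument would work directly if the arcs of $\VV$ were straight, since it uses a slope that is constant along each arc. We will make a few cuts and replace the true slope $z$ by a function that is constant between them.

The idea comes from combinatorial geometry. Ellenberg, Solymosi and Zahl \cite{ESZ} lift plane curves to space by their slopes. Aronov and Sharir \cite{AS} order curves in space by counting the zeros of a partitioning polynomial below them. Sharir and Zahl \cite{SZ} combine the two ideas to cut curves into pseudo-segments. Those results concern many curves of bounded degree, and the cutting theorems recurse on the curves that meet each cell. We have a single curve of degree about $2N$, so we partition the nodes instead, and iterate with polynomials of growing degree.

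We use the theorem of Guth and Katz \cite[Theorem 4.1]{GK} in the following form. \emph{There is an absolute constant $C_0$ such that, for any $n$ points in $\RM^3$ and any integer $d\ge1$, there is a nonzero real polynomial $h$ of degree at most $d$ for which each connected component of $\{h\ne0\}$ contains at most $C_0n/d^3$ of the points.}

At a node we always name the two double roots $\alpha,\beta$ so that $z(\alpha)<z(\beta)$.

\begin{lem}\label{lem:step}
There is an absolute constant $C_1$ with the following property. Let $X$ be a set of turning nodes and let $d\ge1$ be an integer. Then there are a set $\Lambda\supset\Lambda_*$ of at most $C_1d^2N$ real numbers and a locally constant function $\ell:\RM\setminus\Lambda\to\mathbb Z$ such that $\ell(\alpha)\le\ell(\beta)$ at every node with $\alpha,\beta\notin\Lambda$. Equality holds for at most $C_1N\sqrt{|X|/d}$ such nodes in $X$.
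\end{lem}
\begin{proof}
Lift the envelope to the space curve $\gamma(\lambda)=(\rho(\lambda),z(\lambda))$. Let $h$ be the Guth--Katz polynomial for the points $\gamma(\alpha)$ belonging to the nodes in $X$. Put
\[
\Phi(\lambda,w)=W(\lambda)^d\,h(\rho(\lambda),w).
\]
This is a polynomial of degree at most $2Nd$ in $\lambda$ and at most $d$ in $w$.

If $\Phi\equiv0$, then every coefficient of $h$ as a polynomial in $w$ vanishes on $\VV$. So $\VV$ lies on a plane curve of degree at most $d$, and has at most $\binom d2$ nodes. We add their double roots to $\Lambda_*$ and take $\ell=0$. From now on assume $\Phi\not\equiv0$.

The function $P_2(\lambda)^d\,\Phi(\lambda,z(\lambda))$ is a polynomial of degree at most $3Nd$. Let $\Lambda_0$ be $\Lambda_*$ together with its real roots, or just $\Lambda_*$ if it vanishes identically. Then $|\Lambda_0|=O(dN)$, and off $\Lambda_0$ the function $h\circ\gamma$ vanishes either everywhere or nowhere.

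Let $\Psi$ be the product of the distinct irreducible factors of $(P_2w+P_1)\Phi$ in $\RM[\lambda,w]$. The resultant of $\Psi$ and $\partial_w\Psi$ with respect to $w$ is a nonzero polynomial in $\lambda$ of degree at most $(2d+1)^2N$. Let $\Lambda$ be $\Lambda_0$ together with the real roots of this resultant. For $\lambda\notin\Lambda$ define
\[
\ell(\lambda)=\#\{w\in\RM:\ w<z(\lambda),\ h(\rho(\lambda),w)=0\}.
\]
On an interval of $\RM\setminus\Lambda$ the polynomial $\Psi(\lambda,\cdot)$ has constant degree and simple roots. Its real roots are therefore continuous functions that keep their order. They are the real roots of $h(\rho(\lambda),\cdot)$ together with $z(\lambda)$. So $\ell$ is constant on the interval.

At a node $v$ with $\alpha,\beta\notin\Lambda$, the difference $\ell(\beta)-\ell(\alpha)$ is the number of roots of $h(v,\cdot)$ in $[z(\alpha),z(\beta))$. It is nonnegative, and it is positive if $h\circ\gamma\equiv0$. So suppose that $h\circ\gamma$ has no zero off $\Lambda_0$. If $\ell(\alpha)=\ell(\beta)$, then $h$ has no zero on the closed segment from $\gamma(\alpha)$ to $\gamma(\beta)$. The two points then lie in the same component $\tau$ of $\{h\ne0\}$. Let $T_\tau$ be the number of nodes in $X$ for which this happens in $\tau$.

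Each interval of $\RM\setminus\Lambda_0$ is mapped by $\gamma$ into a single component. If $m_\tau$ of them are mapped into $\tau$, then $\sum m_\tau=O(dN)$. Each node counted by $T_\tau$ is a crossing of a floor and a ceiling among these $m_\tau$ arcs, so $T_\tau\le m_\tau^2$. Also $T_\tau\le C_0|X|/d^3$. Taking the geometric mean of the two bounds,
\[
\sum_\tau T_\tau\le\sqrt{C_0|X|/d^3}\;\sum_\tau m_\tau=O\big(N\sqrt{|X|/d}\big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cut}
There are a set $\Lambda\supset\Lambda_*$ of $O(N^{5/3})$ real numbers and a locally constant function $\ell:\RM\setminus\Lambda\to\mathbb Z$ such that $\ell(\alpha)<\ell(\beta)$ at every turning node with $\alpha,\beta\notin\Lambda$.
\end{lem}
\begin{proof}
Let $X_0$ be the set of all turning nodes. For $i=1,2,\dots$ apply Lemma \ref{lem:step} to $X_{i-1}$ with $d=2^i$. This gives $\Lambda_i$, $\ell_i$ and the set $X_i\subset X_{i-1}$ of nodes at which equality holds. With $C_2=\max(2,2C_1^2)$ we have $|X_i|\le C_2N^22^{-i}$. Indeed this holds for $i=0$ by Lemma \ref{lem:count}, and then by induction
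\[
|X_i|\le C_1N\sqrt{C_2N^2\,2^{-(i-1)}\,2^{-i}}=C_1\sqrt{2C_2}\,N^22^{-i}\le C_2N^22^{-i}.
\]
Stop at the first $m$ with $2^m\ge N^{1/3}$. Let $\Lambda$ consist of $\Lambda_1,\dots,\Lambda_m$ and the double roots of the nodes in $X_m$. Then $|\Lambda|=O(4^mN+2^{-m}N^2)=O(N^{5/3})$. Put $\ell=\ell_1+\dots+\ell_m$. A turning node with $\alpha,\beta\notin\Lambda$ lies in $X_{i-1}\setminus X_i$ for some $i\le m$. There the inequality is strict for $\ell_i$, and it holds weakly for the other terms.
\end{proof}

\subsection*{Counting the singular points}

\begin{df}
A \emph{pocket} is a component of the open set $\{\nu\ge2\}$. A \emph{cut point} is a point $\rho(\lambda)$ with $\lambda$ in the set $\Lambda$ of Lemma \ref{lem:cut}. A pocket is \emph{clean} if it is bounded and its closure contains no cut point.
\end{df}

By \eqref{eqn:pattern}, each turning node of depth zero lies in the closure of a pocket. For a pocket $K$ let $t(K)$, $b(K)$, $s(K)$ and $n_j(K)$ be the numbers of nodes, isolated points, special points and turning nodes of depth $j$ in $\overline K$. We aim to show that $t(K)+b(K)$ is nearly at least $2n_0(K)$.

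\begin{lem}\label{lem:sweep}
Every pocket satisfies $n_0(K)\le n_1(K)+s(K)+2$.
\end{lem}
\begin{proof}
The vertical lines through the vertices divide the plane into slabs. By Lemma \ref{lem:position}(ii), in each open slab $\VV$ consists of finitely many disjoint graphs that run across the slab. As a vertical line sweeps the slab, it meets $K$ in finitely many open intervals that move continuously.

When the line passes a vertex, only the intervals that reach that vertex can change. At a node which is not turning nothing changes. At a turning node in $\overline K$, \eqref{eqn:pattern} shows that
\begin{itemize}
\item at depth $0$, one interval is born or dies;
\item at depth $1$, one interval splits in two, or two merge;
\item at depth $2$ or more, nothing changes.
\end{itemize}
Exactly two edges end at a special point, so at most one birth, death, split or merger occurs there.

Form a graph with one arc for each moving interval in each slab. Join the arcs across the dividing lines as just described, and give free ends to those that run to $x=\pm\infty$. This finite graph is connected because $K$ is, and all its degrees are at most three. Let it have $V_1$ points of degree one and $V_3$ of degree three. In a connected graph $\sum(\deg-2)\ge-2$, so $V_1\le V_3+2$. Finally $V_1\ge n_0(K)$ and $V_3\le n_1(K)+s(K)$.
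\end{proof}

The loss of $2$ in this lemma cannot be ignored, since there may be quadratically many pockets. For clean pockets we now recover it.

\begin{lem}\label{lem:balance}
Let $K$ be a clean pocket and let $j\ge0$. If $\overline K$ contains a turning node of depth $j$, then it also contains a node of depth $j$ that is not turning.
\end{lem}
\begin{proof}
An edge that meets $\overline K$ has one of its sides in $K$, and so lies in $\overline K$. Let $E$ be the set of edges in $\overline K$ on which $\nu\ge j+1$. Special points are cut points and $K$ is clean, so each edge in $E$ ends at two nodes, and $\ell$ is constant along it. Give the edge the weight $\ell$ if it is a floor and $-\ell$ if it is a ceiling. Let it contribute its weight to its right endpoint and the negative of its weight to its left endpoint. All contributions together sum to zero.

Consider a node in $\overline K$. If its depth is less than $j$, none of its edges is in $E$. If its depth is greater than $j$, all four are in $E$. The two edges on each of its arcs then have the same weight, so their contributions cancel.

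At a turning node of depth $j$, the edges in $E$ are the two that bound the sector where $\nu=j+2$. The lower one is a floor and the upper one is a ceiling. If this sector is on the left, the floor has the larger slope and the node receives $\ell_{\rm floor}-\ell_{\rm ceiling}$. If it is on the right, the floor has the smaller slope and the node receives $\ell_{\rm ceiling}-\ell_{\rm floor}$. In both cases it receives $\ell(\beta)-\ell(\alpha)$, which is positive by Lemma \ref{lem:cut}. Some node must then receive a negative amount, and this can only be a node of depth $j$ that is not turning.
\end{proof}

\begin{lem}\label{lem:clean}
Every clean pocket satisfies $2n_0(K)\le t(K)+b(K)$.
\end{lem}
\begin{proof}
Write $n=n_0(K)$, and assume $n\ge1$. By Lemma \ref{lem:balance} there are at least $n+1$ nodes of depth zero in $\overline K$. This settles $n=1$. If $n\ge3$, Lemma \ref{lem:sweep} gives at least $n-2\ge1$ turning nodes of depth one, and Lemma \ref{lem:balance} gives one more node of depth one. So $t(K)\ge(n+1)+(n-1)=2n$.

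If $n=2$, the only case left is $t(K)=3$, with all three nodes of depth zero. We must show that $K$ contains an isolated point. Exactly two edges in $\overline K$ end at each of the three nodes, and every edge in $\overline K$ joins two different nodes. So there are three such edges, and they form a Jordan curve on which $\nu=1$. This curve contains $\partial K$ and is disjoint from $K$. Hence the bounded set $K$ is its interior, and $\nu=2$ throughout $K$.

Suppose that $K$ contains no isolated point. Then the two roots in the upper half-plane are distinct on $K$. Since $K$ is simply connected, they can be labeled as continuous functions $\lambda_1,\lambda_2$. On approaching a point of one of the three edges, exactly one of them tends to the real axis. Its label is locally constant along the edge, so each edge receives the label $1$ or $2$.

Near a corner, with double roots $\alpha\ne\beta$, one of $\lambda_1,\lambda_2$ is close to $\alpha$ and the other is close to $\beta$. The first becomes real on one of the two edges, and the second on the other. So edges that share a corner have different labels. This is impossible for the three sides of a triangle.
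\end{proof}

We can now add up. The closures of the pockets are disjoint, so $O(N^{5/3})$ of them contain a cut point. A suitable large circle meets every unbounded pocket and meets $\VV$ in fewer than $4N$ points, so at most $4N$ pockets are unbounded. Hence all but $O(N^{5/3})$ pockets are clean. For each of the others Lemma \ref{lem:sweep} gives
\[
2n_0(K)\le n_0(K)+n_1(K)+s(K)+2\le t(K)+s(K)+2.
\]
Summing over all pockets gives $2n_0\le t+b+O(N^{5/3})$. By Lemma \ref{lem:count}, the number $k$ of bounded components of $\HH$ therefore satisfies
\begin{equation}
4k\le t+b+O(N^{5/3})\le2N^2+O(N^{5/3}).
\label{eqn:four}
\end{equation}
Lemmas \ref{lem:reduce} and \ref{lem:position} transfer the resulting bound on $k$ to arbitrary affine families. Together with Theorem \ref{thm:lower}, this proves our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every affine family of degree $N\ge3$, each of $\RR$ and $\HH$ has at most $N^2/2+CN^{5/3}$ components. Hence
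\[
\binom N2\le I_0(N)\le\frac{N^2}2+CN^{5/3}.
\]
\end{thm}

\begin{remarks}\label{rem:integrator}
In the oculomotor integrator of \cite[\S2]{ABB}, a vestibular network ${\bf T}$ drives two Purkinje cells through vectors $\vec w_i$, and receives feedback $-\rho_i\vec u_i$ from them. Suppose that $\vec w_2=\kappa\vec w_1$. After scaling time, a Schur complement gives
\[
p=(\lambda+1)^2\det\Big(\lambda{\bf I}-{\bf T}+\frac{(\rho_1\vec u_1+\kappa\rho_2\vec u_2)\,\vec w_1^{\,t}}{\lambda+1}\Big),
\]
which is affine in $\rho$. So Theorem \ref{thm:main} applies to all such networks. The nystagmus example of \cite{ABB} has $\kappa=-1$. The vectors produced by Theorem \ref{thm:lower} need not be sparse, and we do not claim that the bound is approached by networks of this special form.
\end{remarks}

\begin{corr}
Each of the following maxima equals $N^2/2+O(N^{5/3})$.
\begin{enumerate}
\item The largest number of components of the set where all eigenvalues of \eqref{eqn:matrix} are real, simple and negative, over all $N\times N$ problems with $Q\equiv0$.
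\item The largest number of components of the set of real lines whose preimage under $\varphi$ consists of $N$ distinct real points, over all real maps $\varphi:\PM^1\to\PM^2$ of degree $N$ with image not in a line.
\end{enumerate}
\end{corr}
\begin{proof}
The set in part 1 is a union of components of $\HH(\lambda p)$, and $\lambda p$ is an affine family of degree $N+1$. The lower bound is the last statement of Theorem \ref{thm:lower}.

In part 2, the lines that miss $\varphi(\infty)$ pull back to an affine family. They form a dense open set of lines, so they meet every component in question. This gives the upper bound. Conversely, Theorem \ref{thm:lower} and Lemma \ref{lem:reduce} give an open set of affine families for which $\HH$ has at least $\binom N2-8N$ bounded components. Choose one with $P_1,P_2$ coprime and nonconstant, and put $\varphi=[D:P_1:P_2]$. A bounded component of $\HH$ remains a component in the projective plane.
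\end{proof}

In the language of part 2, nodes and isolated points are the real bitangents of the curve $\varphi$. The distinction between turning and other nodes is dual to the one between interior and exterior bitangents in the formula of Fabricius-Bjerre \cite{FB}; see \cite{BBG} for recent signed counts on algebraic curves. Those formulas are identities that involve all bitangents at once. Inequality \eqref{eqn:four} is of a different kind, since it rests on sorting the bitangents by their number of non-real intersections with the curve.

\section{Discussion}

The envelope method of \cite{ABB} describes the phase diagram by $O(N)$ coefficients, and a generic envelope has only $O(N)$ cusps. We have shown that the diagram can nevertheless contain quadratically many separate regions of real spectrum. This happens for every unperturbed matrix with real simple spectrum, and hence for symmetric ones. So no procedure that lists the regions can have an output of smaller order than $N^2$ in general. When the curves of constant eigenvalue are lines, the example with $N-2$ frozen eigenvalues is asymptotically the worst case.

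Two questions remain open. The first is whether $I_0(N)=\binom N2$ exactly. The term $N^{5/3}$ comes only from the number of cuts in Lemma \ref{lem:cut}, and we have no example with more than $\binom N2$ islands.

The second is the asymptotic constant when $Q\not\equiv0$, which Theorem \ref{thm:general} places between $1$ and $2$. Here the curves of constant eigenvalue are hyperbolas, and floors and ceilings need not bend in opposite directions. We then have no bound on the number of times that two of them cross, and the estimate $T_\tau\le m_\tau^2$ in Lemma \ref{lem:step} is lost. We expect that the lower bound $N^2-N$ gives the true leading term, but we have not proved this.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:position}}

For almost every affine family, $P_1$ and $P_2$ are coprime of degree $N-1$, and the roots $\lambda_1,\dots,\lambda_{N-1}$ of $P_2$ are simple. Then $W(\lambda_i)=P_1(\lambda_i)P_2'(\lambda_i)\ne0$, so $W\not\equiv0$.

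At a root $\lambda$ of $W$ we have $(P_1',P_2')=\kappa(P_1,P_2)$ for some number $\kappa$. So $\lambda$ can be a multiple root of some $p(\cdot\,;\rho)$ only if $D'(\lambda)=\kappa D(\lambda)$. For almost every $D$ this fails at every root of $W$, which gives (i). For almost every $D$ the numbers $x_i=-D(\lambda_i)/P_1(\lambda_i)$ are also distinct, since the values $D(\lambda_i)$ can be varied independently.

Choose a generic family with these properties in the given open set. For real $\lambda$ let $L_\lambda$ be the line $p(\lambda;\rho)=0$. By \eqref{eqn:normal}, each point of vertical tangency is $\rho(\lambda_i)$ for a real $\lambda_i$, and it lies on the vertical line $L_{\lambda_i}=\{x=x_i\}$.

Now rotate the parameter plane through a small angle. This keeps the family in the open set, preserves (i), and preserves the local pictures and the number of cusps in Lemma \ref{lem:generic}. The new $P_2$ still has $N-1$ simple roots, and the new $x_i$ are still distinct. So there are at most $N-1$ points of vertical tangency, and they have distinct $x$-coordinates. Choose the angle so that the vertical direction is none of the following finitely many directions:
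\begin{itemize}
\item that of a line joining two points, each of which is a node or a cusp;
\item that of a line $L_\lambda$ through a node or a cusp;
\item a zero of the top homogeneous part of $F$.
\end{itemize}
The first two exclusions ensure that no node is special and that distinct vertices have distinct $x$-coordinates. The third makes the leading coefficient of $F$ in $y$ a nonzero constant, so $\VV$ is bounded over bounded intervals of $x$. This gives (ii). \qed

\end{document}
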